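# Secure Sketching Is Optimal: Error versus Communication in the Linear-Transformation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear-transformation model (LTM) of differential privacy, clients encode their data and a trusted platform applies one public linear map to the encodings. We determine how accurate this model can be when each of $n$ clients sends $c$ bits, allowing arbitrary encoders, matrices and decoders.

For every bounded linear statistic and every data distribution, a protocol that tolerates a constant fraction of corrupt clients has, up to a constant factor, at least the error of the best *non-private* linear sketch of dimension $O(c)$. For frequency estimation we obtain matching upper and lower bounds. On large domains the optimal error is
$$\tilde\Theta\Big(\min\Big\{n,\ \sqrt{n/c}+\big(n/(c\varepsilon^2)\big)^{1/3}+1/\varepsilon\Big\}\Big).$$

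The obstacle remains when no client is corrupt, since the error is then still $\Omega(\sqrt n/c)$. With polylogarithmic messages and constant $\varepsilon$, the LTM therefore estimates frequencies no better than the local model, while the shuffle model matches the central model. The lower bounds extend to information-theoretic protocols with two non-communicating servers that process their shares non-linearly.

## 1 Introduction

Differential privacy [DMNS06] is most accurate when a trusted curator holds the data. A curator can release a histogram of $n$ records with error polylogarithmic in the domain size. In the local model, where no one is trusted, the error is of order $\sqrt n$ [BS15]. Intermediate models try to close this gap by trusting only one simple operation.

Burkhardt, Keller, Orlandi and Schwiegelshohn [BKOS24] asked how weak that operation can be if protocols are to stay efficient and accurate. Their candidate is a public linear map. Servers can apply such a map to additive shares without talking to each other and without computational assumptions, which makes it much easier to implement than a shuffle. They showed that noisy linear sketches in this model give additive errors that do not grow with $n$.

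If messages may be arbitrarily long, the matrix plays no role, because each client can apply its own columns and leave only a sum to the servers. What distinguishes the LTM is its behaviour on *short* messages. Its output can be $n$ times longer than a message, and the matrix can mix the clients' randomness in any pattern. The encoders can also be non-linear, and non-linear encodings followed by addition can securely compute every function [BEGI25]. One might thus hope to do far better than sketching, and to match the shuffle model, where polylogarithmic messages give polylogarithmic histogram error [GGK+21].

**Question 1.1.** *What accuracy can the LTM achieve with $c$ bits per client? Can any encoding beat linear sketching, and can a linear map replace the shuffler?*

### 1.1 Our Contribution

Let $t$ be the number of clients that may collude with the analyst.

**Linear Statistics.** Suppose the analyst wants $\sum_i q(x_i)$, where $q$ is any vector-valued map whose image has diameter at most $1$, and the $x_i$ are drawn independently from a known distribution. Let $\tau_k$ be the sum of all but the $k$ largest eigenvalues of the covariance of $q$. Without privacy, the best $k$-dimensional linear sketch of the sum has mean squared error $n\tau_k$. Theorem 5.1 shows that every private LTM protocol has mean squared error
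$$\Omega\big(\tau_{200c}\cdot\max\{t,\ \tau_{200c}\,n/c\}\big).$$
A noisy sketch achieves $n\tau_{\tilde\Omega(c)}+\tilde O(c^2/\varepsilon^2)$ (Theorem 5.2). For $t=\Theta(n)$, secure sketching is therefore optimal for each statistic and each distribution, up to a constant factor, a logarithmic factor in the dimension, and the privacy noise. In particular, sparse inputs cannot be exploited beyond what a sketch achieves.

**Frequency Estimation.** Each client holds one of $D\ge 500c$ items, and error is measured in $\ell_\infty$. For $\Omega(n)\le t\le n/2$ and $c$ at least polylogarithmic, Theorems 6.2 and 6.3 show that the optimal error is
$$\tilde\Theta\left(\min\left\{n,\ \sqrt{\frac nc}+\min\Big\{\Big(\frac{n}{c\varepsilon^2}\Big)^{1/3},\ \frac1\varepsilon\sqrt{\frac Dc}\Big\}+\frac1\varepsilon\right\}\right).$$
For $t=0$ the same lower bound holds with $\sqrt n/c$ in place of $\sqrt{n/c}$. Thus central-model accuracy needs $\tilde\Omega(\min\{D,\varepsilon n\})$ bits per client even when all clients are honest. Table 1 compares the models.

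| | Local | Shuffle | LTM (**this work**) | Central |
|---|---|---|---|---|
| Error, polylogarithmic $c$ | $\tilde\Theta(\sqrt n)$ | $\tilde\Theta(1)$ | $\tilde\Theta(\sqrt n)$, any $t$ | $\tilde\Theta(1)$ |
| Error, larger $c\le n$ | $\tilde\Theta(\sqrt n)$ | $\tilde\Theta(1)$ | $\tilde\Theta(\sqrt{n/c})$, $t=\Theta(n)$ | $\tilde\Theta(1)$ |
| Bits for error $\tilde O(1)$ | impossible | $\tilde O(1)$ | $\tilde\Theta(n)$, any $t$ | $\tilde O(1)$ |

*Table 1: Frequency estimation with $\varepsilon=1$, $\delta=n^{-2}$, $D=n^2$ and $0\le t\le n/2$. The local bounds are from [BS15, BNST17] and the shuffle bounds from [GGK+21].*

**Techniques.** The main lower bound has three steps.

1. We give the adversary a second message for each client in a random block. Averaging the analyst's output over all combinations of these messages isolates the contribution of one further client.
2. This does not expose that client. Either the block is a permitted coalition, or its extra messages are too short to expose more than a few of the $n$ inputs.
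3. We repeatedly feed fresh inputs into the client's message by a reversible Markov chain. If one message could update many coordinates accurately while hiding its input, it would remember more than $c$ bits about the inputs fed into it.

**What Remains Open.** When $t$ is much smaller than $n$ and $c$ is polynomial in $n$, we do not close the gap between the terms $\sqrt{t/c}+\sqrt n/c$ and $\sqrt{n/c}$.

## 2 Related Work

*The LTM.* Burkhardt et al. [BKOS24] define the model, including corrupt clients, and give mechanisms for frequency moments, low rank approximation and ridge regression. They prove upper bounds only. Their table lists error $\tilde O(1/\varepsilon)$ for frequency estimation, with no restriction on message length.

*Communication in Secure Aggregation.* The closest work is that of Chen, Özgür, Cormode and Bharadwaj [CÖCB23]; see [CCKS22] for mean estimation. They show that $\ell_\infty$ error $\alpha$ needs $\tilde\Omega(n/\alpha)$ bits per client, provided the messages reveal nothing about the inputs beyond their histogram. This gives the threshold $\tilde\Theta(\varepsilon n)$ in their setting. A general matrix violates their condition, and their trade-off fails in the LTM: Theorem 6.3 needs only $\tilde O(n/\alpha^2+1)$ bits for constant $\varepsilon$. Our lower bounds assume only differential privacy.

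*Other Distributed Lower Bounds.* The bounds of [CU21, CY23] allow unbounded communication but need large coalitions. They concern tasks such as selection and parity learning, and cannot apply to histograms, which are easy with long messages. Beimel, Nissim and Omri [BNO08] bound the number of point-to-point messages, using coalitions that isolate a party. Beimel et al. [BHNS20] let a coalition re-evaluate a one-round protocol on other inputs. Our averaging step uses this idea, but also works without a coalition.

*Shuffling and Function Secret Sharing.* Short messages suffice for accurate histograms with a shuffler [GGK+21]. They also suffice with two servers and a pseudorandom generator, through distributed point functions [GI14, BGI16]; see [AFK+25] for block-sparse vectors. Section 4.3 relates these results to ours.

*Borrowed Tools.* Definition 4.2 adapts private simultaneous messages [FKN94, BGI+14] to differential privacy. The last step of Lemma 4.4 is the spectral Cauchy–Schwarz inequality for reversible chains familiar from [KV86]. Lemma 6.1 uses the fingerprinting identity [BSU17]. Our protocol combines sign sketches [AMS99, CCF02] with the residual refinement that is standard in sparse recovery.

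## 3 Preliminaries

**Notation.** Inputs lie in a finite set $\mathcal X$, and $\|\cdot\|$ is the Euclidean norm. Mutual information $I$ is measured in nats. Throughout, $c\ge1$ is an integer, $0<\varepsilon\le1$ and $0\le t<n$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $n,D,c,1/\varepsilon$ and $1/\delta$.

**Differential Privacy.**

**Definition 3.1 ([DMNS06]).** Two random variables are *$(\varepsilon,\delta)$-close* if the probability of any event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A mechanism is *$(\varepsilon,\delta)$-private* in an input if any change to that input gives $(\varepsilon,\delta)$-close outputs.

**Lemma 3.2 (Advanced Composition [DRV10]).** *Let $0<\beta\le1/2$. If $N$ independent mechanisms are each $(\varepsilon_1,0)$-private with $\varepsilon_1=\varepsilon/(2\sqrt{2N\ln(1/\beta)})$, then together they are $(\varepsilon,\beta)$-private.*

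We need two more standard facts.

**Lemma 3.3.** *Let $x\sim P$, and let $V$ be generated from $x$ by an $(\varepsilon,\delta)$-private mechanism. Let $\tilde x\sim P$ be independent of $(x,V)$, and write $P(\cdot\mid V)$ for the posterior of $x$.*

*(a) $\Pr[P(x\mid V)>2e\,P(x)]\le2\delta$.*

*(b) For bounded $\psi$, $\ \mathbb E\,\psi(V,x)\le\mathbb E\,\psi(V,\tilde x)+2\varepsilon\,\mathbb E|\psi(V,\tilde x)|+2\delta\|\psi\|_\infty$.*

*Proof.* By averaging, $(V,x)$ and $(V,\tilde x)$ are $(\varepsilon,\delta)$-close. If the event in (a) has probability $p$ under $(V,x)$, it has probability at most $p/(2e)$ under $(V,\tilde x)$. Hence $p\le p/2+\delta$. For (b), integrate the closeness inequalities over the level sets of the positive and negative parts of $\psi$, and use $e^\varepsilon-1\le2\varepsilon$. ∎

**Lemma 3.4.** *Let $x\sim P$, and let $q(x)$ have mean zero and covariance at most $\lambda\mathbf I$. If $P(a\mid Y)\le16P(a)$ always holds for all $a$, then*
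$$\mathbb E\big\|\mathbb E[q(x)\mid Y]\big\|^2\le32\lambda\,I(x;Y).$$

*Proof.* Fix $Y$ and put $\rho(a)=P(a\mid Y)/P(a)$. For a unit vector $v$,
$$\langle v,\mathbb E[q(x)\mid Y]\rangle^2=\big(\mathbb E_P[(\rho-1)\langle v,q\rangle]\big)^2\le\lambda\,\mathbb E_P(\rho-1)^2 .$$
The function $\rho\ln\rho-\rho+1$ and its derivative vanish at $1$, and its second derivative is at least $1/16$ on $(0,16]$. Hence $\mathbb E_P(\rho-1)^2\le32\,\mathbb E_P[\rho\ln\rho]$. Now average over $Y$. ∎

## 4 Privacy with Short Messages in the LTM

We state the model of [BKOS24] with an explicit message length. We also allow public coins and a different randomizer for each client.

**Definition 4.1 ($c$-bit LTM Protocol).** Public coins $\omega$ determine abelian groups $\mathbb G_1,\dots,\mathbb G_n$ of size at most $2^c$, randomizers $R_i:\mathcal X\to\mathbb G_i$, and a homomorphism $T$ on $\prod_i\mathbb G_i$. The analyst computes an output from $\omega$ and $T(R_1(x_1),\dots,R_n(x_n))$.

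The protocol is *$(\varepsilon,\delta,t)$-private* if, for every fixed set $C$ of at most $t$ clients, the view
$$\big(\omega,\ T(R_1(x_1),\dots,R_n(x_n)),\ (R_j(x_j))_{j\in C}\big)$$
is $(\varepsilon,\delta)$-private in each $x_i$ with $i\notin C$.

Thus $c$ is the length of the share that a client uploads to one server. As in the privacy proofs of [BKOS24], the coalition is fixed before the matrix is drawn.

We prove our lower bounds for a larger class of protocols.

**Definition 4.2 ($c$-bit Broadcast Scheme).** A broadcast scheme consists of a function $F$ and a random tuple $(w,\phi_1,\dots,\phi_n)$, independent of the inputs, with $\phi_i:\mathcal X\to\{0,1\}^c$. The components of the tuple may be arbitrarily correlated, and $w$ may be arbitrarily long. Client $i$ publishes $y_i=\phi_i(x_i)$. The view is $V=(w,y_1,\dots,y_n)$, and the output is $F(V)$.

The scheme is *$(\varepsilon,\delta,t)$-private* if, whenever $|C|\le t$, the pair $(V,(\phi_j)_{j\in C})$ is $(\varepsilon,\delta)$-private in each $x_i$ with $i\notin C$.

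**Lemma 4.3.** *Every $(\varepsilon,\delta,t)$-private $c$-bit LTM protocol gives an $(\varepsilon,\delta,t)$-private $c$-bit broadcast scheme with the same output distribution.*

*Proof.* Draw uniform masks $u_i\in\mathbb G_i$, and independent samples $r_{i,a}$ of $R_i(a)$ for all $i$ and $a$. Put $\phi_i(a)=r_{i,a}+u_i$. Let $w$ consist of $\omega$, $T(u)$ and the analyst's coins. Then $T(y)-T(u)$ is the value that the analyst needs.

Given $\omega$ and all the $r_{i,a}$, the vector $y$ is uniform. So $(V,(\phi_j)_{j\in C})$ can be sampled from the coalition's LTM view and its own inputs, as follows. Draw $y$ uniformly, solve for $T(u)$ and for $u_j=y_j-r_{j,x_j}$ with $j\in C$, and draw the remaining $r_{j,a}$ and the analyst's coins afresh. Privacy follows by post-processing. ∎

### 4.1 What One Short Message Can Carry

The following lemma concerns a single client. It bounds how well any function of a short message can follow a change of an input that the message hides.

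**Lemma 4.4.** *Let $\phi:\mathcal X\to\{0,1\}^c$ be a random function, and let $x,x'\sim P$, with all three independent. Put $y=\phi(x)$ and $y'=\phi(x')$. Call a pair $(a,\sigma)$ **exposed** if*
$$\Pr[\phi(a)=\sigma]>15\Pr[y=\sigma],$$
*and let $\Gamma$ be the event that neither $(x,y)$ nor $(x',y')$ is exposed. If $q(x)\in\mathbb R^d$ has mean zero and covariance at most $\lambda\mathbf I$, then for every $g:\{0,1\}^c\to\mathbb R^d$,*
$$\mathbb E\big[\mathbf 1_\Gamma\,\langle g(y')-g(y),\,q(x')\rangle\big]\le\sqrt{23\,c\,\lambda\ \mathbb E\|g(y')-g(y)\|^2}.$$

*Proof.* Let $\pi$ be the law of $y$. Set $y^+=y'$ on $\Gamma$, and $y^+=y$ otherwise. Swapping $x$ and $x'$ preserves $\Gamma$, so $(y,y^+)$ and $(y^+,y)$ have the same law. The transition $y\to y^+$ is therefore a reversible Markov kernel $\mathbf K$ with stationary law $\pi$. It acts as a self-adjoint contraction on $L^2(\pi;\mathbb R^d)$.

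Put $f(\sigma)=\mathbb E[q(x')\mid y^+=\sigma]$. Since $x'$ is independent of $y$ and $q$ is centered, the left-hand side of the claim equals
$$\mathbb E\langle g(y^+)-g(y),q(x')\rangle=\langle g,f\rangle_\pi .$$

Now run the chain. Draw $Y_0\sim\pi$, and draw $(X_j,Y_j)$ from the law of $(x',y^+)$ given $y=Y_{j-1}$. The variables $X_1,X_2,\dots$ are independent with law $P$. For all $a$ and $\sigma$,
$$\Pr[y^+=\sigma\mid x'=a]\le\Pr[\phi(a)=\sigma]\cdot\mathbf 1[(a,\sigma)\text{ not exposed}]+\Pr[y=\sigma]\le16\,\pi(\sigma).$$
Further steps preserve this bound, because $\pi$ is stationary. So for $j\le M$, the posterior of $X_j$ given $Y_M$ is at most $16P$.

By the Markov property and reversibility, $\mathbb E[q(X_j)\mid Y_M]=(\mathbf K^{M-j}f)(Y_M)$. Lemma 3.4 and the independence of the $X_j$ give
$$\sum_{j=0}^{M-1}\|\mathbf K^jf\|_\pi^2\le32\lambda\sum_{j=1}^MI(X_j;Y_M)\le32\lambda\,I(X_1,\dots,X_M;Y_M)\le32\lambda c\ln2\le23c\lambda .$$

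Let $f_\mu$ and $g_\mu$ be the components of $f$ and $g$ in the eigenspace of $\mathbf K$ with eigenvalue $\mu$. Letting $M\to\infty$ shows that $f_{1}=f_{-1}=0$ and $\sum_{|\mu|<1}\|f_\mu\|_\pi^2/(1-\mu^2)\le23c\lambda$. By Cauchy–Schwarz and $1-\mu^2\le2(1-\mu)$,
$$\langle g,f\rangle_\pi^2\le23c\lambda\sum_\mu(1-\mu^2)\|g_\mu\|_\pi^2\le23c\lambda\cdot2\langle g,(\mathbf I-\mathbf K)g\rangle_\pi .$$
Finally, $2\langle g,(\mathbf I-\mathbf K)g\rangle_\pi=\mathbb E\|g(y^+)-g(y)\|^2\le\mathbb E\|g(y')-g(y)\|^2$. ∎

### 4.2 Privacy Preserving Mechanism for Cell Sums

Both of our upper bounds use the following mechanism. Its parameters are positive integers $N,G,b,Q$ and public functions $v_{\ell,j}:\mathcal X\to\{-b,\dots,b\}$ for $\ell\in[N]$ and $j\in[G]$. For $0<\delta<1$, put
$$\varepsilon_1=\frac{\varepsilon}{2\sqrt{2N\ln(2/\delta)}},\qquad p=\min\Big\{1,\ \frac{2G}{n}\ln\frac{2N}\delta\Big\}.$$

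**Algorithm 1 (Cell Sums).** Run the following steps in parallel and independently for each sketch $\ell\in[N]$.

1. Public coins place each client $i$ in an independent uniform cell $\gamma_\ell(i)\in[G]$.
2. With probability $p$, client $i$ draws $z_{\ell,i}\in\mathbb Z$ with $\Pr[z]\propto e^{-\varepsilon_1|z|/(2b)}$. Otherwise it sets $z_{\ell,i}=0$.
3. The client sends $v_{\ell,\gamma_\ell(i)}(x_i)+z_{\ell,i}$ modulo $Q$.
4. The linear map outputs the sum $S_{\ell,j}$ of each cell $j$.

**Lemma 4.5.** *For $t\le n/2$, Algorithm 1 is $(\varepsilon,\delta,t)$-private. For each $\ell$,*
$$\textstyle\sum_i\mathbb E\,z_{\ell,i}^2=O\big(GNb^2\varepsilon^{-2}\ln^2(2N/\delta)\big).$$
*For some $Q$ with $\log Q=O(\log(2nNb/(\varepsilon\delta)))$, all integer cell sums are recovered from their residues with probability at least $1-n^{-2}$.*

*Proof.* Fix an honest client $i$. Call an execution good if, for every $\ell$, some honest client in cell $\gamma_\ell(i)$ draws noise in step 2. This is certain when $p=1$. Otherwise, given $\gamma_\ell(i)$, each of at least $n/2$ honest clients does so independently with probability at least $p/G$. So an execution is good except with probability $Ne^{-pn/(2G)}=\delta/2$, whatever the inputs.

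In a good execution, condition on the public coins, on who draws noise, and on all noise values except one such honest value for each $\ell$. The view then depends on $x_i$ only through $N$ numbers of sensitivity $2b$, each with its own discrete Laplace noise. Each is $(\varepsilon_1,0)$-private, and Lemma 3.2 with $\beta=\delta/2$ proves privacy.

A noise value has second moment at most $2p(2b/\varepsilon_1)^2$, which gives the stated bound. The last claim follows from Chebyshev's inequality and a union bound. ∎

### 4.3 Cryptographic Assumptions and Non-Linear Servers

Linearity is not the source of our lower bounds. Consider any protocol in which client $i$ sends a $c$-bit share $y_i$ to one server and a share $u_i$ of any length to another, where the law of $u_i$ given the public coins does not depend on $x_i$. Each server publishes an arbitrary randomized function of its own shares. Suppose that privacy holds against the first server together with $t$ clients who reveal their shares.

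This is again an $(\varepsilon,\delta,t)$-private broadcast scheme. Draw the $u_i$ first, and draw each $\phi_i(a)$ independently from the law of $y_i$ given $u_i$ and $x_i=a$. Let $w$ consist of the second server's publication, the public coins, and the coins of the first server and the analyst. A coalition knows $u_j$ for each of its clients, so it can sample the rest of $\phi_j$.

The same argument covers $k$ non-communicating servers of which any $\lceil k/2\rceil$ may collude, by splitting them into two halves. All lower bounds below hold for these protocols.

The hypotheses matter. With a pseudorandom generator, two servers can aggregate short keys of a distributed point function [GI14, BGI16], add their own noise, and reach central-model error. With an honest majority of servers, such functions exist information-theoretically with sublinear keys [BGIK22].

## 5 Linear Statistics in the LTM

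Fix a distribution $P$ on $\mathcal X$ and a map $q:\mathcal X\to\mathbb R^d$ with $\|q(a)-q(a')\|\le1$ for all $a,a'$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the covariance of $q$ under $P$. Put $\tau_k=\sum_{j>k}\lambda_j$, and note that $\tau_k\le1/2$. For an output $F$, define
$$\mathrm{MSE}=\mathbb E\,\Big\|F-\sum_{i}q(x_i)\Big\|^2,\qquad x\sim P^n .$$

**Theorem 5.1.** *Let $\tau=\tau_{200c}$ and $\delta\le\tau/32$. Every $(\varepsilon,\delta,t)$-private $c$-bit broadcast scheme, and hence every such LTM protocol, satisfies*
$$\mathrm{MSE}\ \ge\ \frac{\tau}{64}\cdot\max\Big\{t+1,\ \frac{\tau n}{32c}\Big\}.$$

*Proof.* Assume $\tau>0$, so that more than $200c$ eigenvalues are positive.

*Flattening the spectrum.* Choose $\lambda>0$ with $\sum_j\min\{\lambda_j/\lambda,1\}=200c$. Then $\lambda_j<\lambda$ for all $j>200c$. Let $\mathbf W$ scale the $j$-th eigenvector by $\min\{1,\sqrt{\lambda/\lambda_j}\}$. Replace $q$ by $\mathbf W(q-\mathbb Eq)$ and $F$ by $\mathbf W(F-n\mathbb Eq)$. This increases neither the MSE nor the diameter. Now $q$ is centered, its covariance is at most $\lambda\mathbf I$, and
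$$\Psi:=\mathbb E\|q\|^2=200c\lambda\ge\tau. \tag{1}$$

Put $m=1+\max\{t,\lfloor\tau n/(32c)\rfloor\}\le n$. Suppose, for a contradiction, that $\mathrm{MSE}<m\Psi/64$.

*Isolating one client.* Draw $x,x'\sim P^n$ independently, and put $y_j=\phi_j(x_j)$ and $y'_j=\phi_j(x'_j)$. Choose a uniform set $B$ of $m$ clients and a uniform $i\in B$. Let $C=B\setminus\{i\}$ and
$$Z=\big(C,\ i,\ w,\ (y_j)_{j\ne i},\ (y'_j)_{j\in C},\ (x_j)_{j<i}\big).$$
The pair $(x_i,x'_i)$ has law $P^2$ and is independent of $(Z,\phi_i)$. So Lemma 4.4 applies to $\phi_i$ conditionally on $Z$.

For $S\subseteq B$, let $x^S$ and $y^S$ take the primed values on $S$ and the unprimed values elsewhere. Let $g_Z(\sigma)$ be the average, over all $S\subseteq C$, of $F(w,y^S)$ with the $i$-th message replaced by $\sigma$. The function $g_Z$ is determined by $Z$. Write
$$g_Z(y'_i)-g_Z(y_i)=u+\xi_i,\qquad u=q(x'_i)-q(x_i).$$
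In terms of the error $E(S)=F(w,y^S)-\sum_jq(x^S_j)$, we have
$$\xi_i=2^{-(m-1)}\sum_{S\subseteq B\setminus\{i\}}\big(E(S\cup\{i\})-E(S)\big).$$
Up to sign, $\xi_i$ is twice the $i$-th degree-one Fourier coefficient of $E$ on the cube of subsets of $B$. Parseval's identity gives $\sum_{i\in B}\|\xi_i\|^2\le4\cdot2^{-m}\sum_{S\subseteq B}\|E(S)\|^2$. Each $x^S$ has law $P^n$ and is independent of the scheme's randomness. Hence
$$\mathbb E\|\xi_i\|^2\le4\,\mathrm{MSE}/m<\Psi/16. \tag{2}$$

*The client is rarely exposed.* By Bayes' rule, $(x_i,y_i)$ is exposed given $Z$ exactly when $P(x_i\mid Z,y_i)>15P(x_i)$. Let $\eta$ be the probability of this event. We claim that
$$\eta\le\tau/8. \tag{3}$$

First suppose $|C|\le t$. Given $C$ and $i$, the pair $(Z,y_i)$ is a function of the view of coalition $C$ and of inputs independent of $x_i$. It is therefore private in $x_i$, and Lemma 3.3(a) gives $\eta\le2\delta\le\tau/16$.

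Otherwise $|C|\le\tau n/(32c)\le n/64$. Fix $C$, and write $y'_C=(y'_j)_{j\in C}$. For $i\notin C$, the posterior ratio factors as $\rho_1\rho_2$, where
$$\rho_1=\frac{P(x_i\mid V,x_{<i})}{P(x_i)},\qquad\rho_2=\frac{P(x_i\mid V,x_{<i},y'_C)}{P(x_i\mid V,x_{<i})}.$$
Lemma 3.3(a) gives $\Pr[\rho_1>2e]\le2\delta$. The function $\ln\rho-1+1/\rho$ is non-negative, and it is at least $1/e$ for $\rho\ge e$. Since $\mathbb E[1/\rho_2]\le1$,
$$\Pr[\rho_2>e]\le e\,\mathbb E\ln\rho_2=e\,I(x_i;y'_C\mid V,x_{<i}).$$
By the chain rule, these informations sum over $i\notin C$ to at most $I(x;y'_C\mid V)\le|C|\,c\ln2$. Given $C$, the index $i$ is uniform outside $C$. As $2e^2<15$,
$$\eta\le2\delta+\frac{e\,|C|\,c\ln2}{n-|C|}\le\frac\tau{16}+e\ln2\cdot\frac{64}{63}\cdot\frac{\tau}{32}\le\frac\tau8 .$$
This proves (3).

*Conclusion.* Let $\Gamma$ be the event of Lemma 4.4, so that $\Pr[\Gamma]\ge1-2\eta$. Swapping $x_i$ and $x'_i$ preserves $Z$ and $\Gamma$. Using $\mathbb E\|u\|^2=2\Psi$, $\|u\|\le1$, (1) and (3),
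$$\mathbb E[\mathbf 1_\Gamma\langle u,q(x'_i)\rangle]=\tfrac12\,\mathbb E[\mathbf 1_\Gamma\|u\|^2]\ge\Psi-\eta\ge\tfrac78\Psi .$$
By (2) and Cauchy–Schwarz, $\mathbb E|\langle\xi_i,q(x'_i)\rangle|\le\Psi/4$. Also $\mathbb E\|u+\xi_i\|^2\le(\sqrt2+1/4)^2\Psi\le2.8\Psi$. Apply Lemma 4.4 to $g_Z$, and average over $Z$ with Jensen's inequality:
$$\tfrac58\Psi\le\sqrt{23c\lambda\cdot2.8\Psi}.$$
Thus $\Psi\le165c\lambda$, which contradicts (1). So $\mathrm{MSE}\ge m\Psi/64\ge m\tau/64$. ∎

A noisy projection gives the corresponding upper bound.

**Theorem 5.2.** *Let $1\le k\le d$, $0<\delta<1$ and $t\le n/2$. There is an $(\varepsilon,\delta,t)$-private LTM protocol with $O(k\log(2nk/(\varepsilon\delta)))$ bits per client and*
$$\mathrm{MSE}\le n\tau_k+O\big(k^2\varepsilon^{-2}\ln^2(2k/\delta)\big).$$

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_k$ be the top eigenvectors. Run Algorithm 1 with $N=k$, $G=1$ and $b=n$, where $v_{\ell,1}(a)$ is the integer nearest to $n\langle\mathbf e_\ell,q(a)-\mathbb Eq\rangle$. Output $n\mathbb Eq+\sum_\ell(S_{\ell,1}/n)\mathbf e_\ell$, with each coefficient clipped to $[-n,n]$.

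The directions orthogonal to the $\mathbf e_\ell$ contribute exactly $n\tau_k$. In each direction $\mathbf e_\ell$, rounding and wrap-around contribute $O(1)$. By Lemma 4.5, the noise contributes $O(k\varepsilon^{-2}\ln^2(2k/\delta))$ per direction. ∎

The mechanisms of [BKOS24] combine an additive error independent of $n$ with a multiplicative distortion. For the Gram matrix, a purely additive guarantee of this kind requires $\Omega(d^2)$ bits.

**Corollary 5.3.** *Let each client hold a unit-norm row of $\mathbf A\in\mathbb R^{n\times d}$. If $c\le d(d-1)/800$ and $\delta\le1/256$, then every $(\varepsilon,\delta,t)$-private $c$-bit LTM protocol estimates $\mathbf A^T\mathbf A$ with worst-case mean squared Frobenius error $\Omega(t+n/c)$.*

*Proof.* Let $a$ be uniform on $\{\pm d^{-1/2}\}^d$, and put $q(a)=aa^T/\sqrt2$. The image of $q$ has diameter at most $1$. The covariance has $\binom d2$ non-zero eigenvalues, all equal to $d^{-2}$. Hence $\tau_{200c}\ge1/8$, and Theorem 5.1 applies. ∎

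## 6 Frequency Estimation in the LTM

Let $\mathcal X=[D]$ with $D\ge2$, and let $h\in\mathbb N^D$ be the histogram of the inputs. A protocol has *error* $\alpha$ if its output satisfies $\mathbb E\|\hat h-h\|_\infty^2\le\alpha^2$ on every input.

We begin with a second lower bound, which captures the dependence on $\varepsilon$. It needs no corrupt clients.

**Lemma 6.1.** *Let $\delta\le1/(200n)$. Every $(\varepsilon,\delta,0)$-private $c$-bit broadcast scheme has error*
$$\alpha=\Omega\Big(\min\Big\{n,\ \min\Big\{\Big(\frac n{c\varepsilon^2}\Big)^{1/3},\frac1\varepsilon\sqrt{\frac Dc}\Big\}+\frac1\varepsilon\Big\}\Big).$$

*Proof.* Let $r=\min\{n,\lfloor1/\varepsilon\rfloor\}$. Take two datasets that differ in $r$ clients and whose histograms differ by $r$ in some entry. If $\alpha\le r/10$, the output identifies each dataset with probability at least $24/25$. Group privacy would then give $24/25\le e/25+er\delta$, which is false. So $\alpha>r/10\ge1/10$. This accounts for the term $1/\varepsilon$.

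Put $s=\lceil10\alpha\rceil+25=O(\alpha)$. If $s>n$ we are done. Otherwise let $m=\min\{\lfloor D/2\rfloor,\lfloor n/s\rfloor\}$, and identify part of the domain with $[m]\times\{\pm1\}$.

Draw $\theta$ uniformly from $[-1,1]^m$. Given $\theta$, the first $sm$ clients receive independent inputs $x_i=(a_i,z_i)$, where $a_i$ is uniform and $z_i$ has mean $\theta_{a_i}$. The remaining clients hold a fixed item.

Given $\theta$, the sum $\sum_{i\le sm}\mathbf 1[a_i=a]z_i$ has mean $s\theta_a$ and variance at most $s$. So $\hat h$ yields an estimate of $\theta_a$ with mean squared error at most $((2\alpha+\sqrt s)/s)^2\le1/6$. The posterior mean $f_a=\mathbb E[\theta_a\mid V,\theta_{<a}]$ does at least as well. Since $\mathbb E\theta_a^2=1/3$, we get $\mathbb E[\theta_af_a]\ge1/6$.

The value $f_a$ is a function of $V$ and $\theta_{<a}$ only. Differentiating the likelihood of the inputs therefore gives
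$$(1-\theta_a^2)\,\frac{\partial}{\partial\theta_a}\mathbb E[f_a\mid\theta]=\sum_{i\le sm}\mathbb E\big[f_a\,\mathbf 1[a_i=a]\,(z_i-\theta_a)\ \big|\ \theta\big].$$
By integration by parts, the left-hand side has expectation $2\mathbb E[\theta_af_a]$. Summing over $a$,
$$\sum_{i\le sm}\mathbb E\big[f_{a_i}(z_i-\theta_{a_i})\big]\ge m/3. \tag{4}$$

Fix $i$, and let $V_{-i}$ be the view without $y_i$. Put $\Delta_a=f_a-\mathbb E[\theta_a\mid V_{-i},\theta_{<a}]$. Given $\theta$, the input $x_i$ is independent of $V_{-i}$. Hence we may replace $f_{a_i}$ by $\Delta_{a_i}$ in the $i$-th term of (4). Pinsker's inequality and the chain rule give
$$\sum_a\mathbb E\Delta_a^2\le2\sum_aI(\theta_a;y_i\mid V_{-i},\theta_{<a})=2I(\theta;y_i\mid V_{-i})\le2c .$$

Now apply Lemma 3.3(b), given $\theta$, to $\psi(V,(a,z))=\Delta_a\cdot(z-\theta_a)$. We have $|\psi|\le4$. On an independent copy of $x_i$, the function $\psi$ has mean zero and mean absolute value at most $\frac1m\sum_a\mathbb E|\Delta_a|\le\sqrt{2c/m}$. Each term of (4) is thus at most $2\varepsilon\sqrt{2c/m}+8\delta$.

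Since $8s\delta\le1/25$, it follows that $m\le100s^2\varepsilon^2c$. On the other hand, $m\ge\min\{D/3,n/(2s)\}$. Solving for $s=O(\alpha)$ proves the lemma. ∎

Combining the two lower bounds gives the following theorem.

**Theorem 6.2.** *Let $D\ge500c$ and $\delta\le1/(200n)$. Every $(\varepsilon,\delta,t)$-private $c$-bit LTM protocol or broadcast scheme has error*
$$\Omega\Big(\min\Big\{n,\ \sqrt{\frac tc}+\frac{\sqrt n}{c}+\min\Big\{\Big(\frac n{c\varepsilon^2}\Big)^{1/3},\frac1\varepsilon\sqrt{\frac Dc}\Big\}+\frac1\varepsilon\Big\}\Big).$$

*Proof.* Let $P$ be uniform on $500c$ items, and let $q(a)\in\mathbb R^{500c}$ be the indicator vector of $a$ divided by $\sqrt2$. The covariance has $500c-1$ eigenvalues equal to $1/(1000c)$, so $\tau_{200c}\ge1/4$. Error $\alpha$ implies $\mathrm{MSE}\le250c\alpha^2$. Theorem 5.1 then gives $\alpha^2=\Omega(t/c+n/c^2)$. The remaining terms come from Lemma 6.1. ∎

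The matching protocol splits the clients into a suitable number of cells. More cells add more noise, but they reduce the interference between items. The refinement stages below are post-processing by the analyst, so the protocol has one round.

**Theorem 6.3.** *Let $n\ge2$, $0<\delta<1$, $t\le n/2$ and $\Lambda=\ln(nD/\delta)$. Suppose that $c$ is at least a sufficiently large constant times $\Lambda^3$. Then there is an $(\varepsilon,\delta,t)$-private $c$-bit LTM protocol with error*
$$\tilde O\Big(\min\Big\{n,\ \sqrt{\frac nc}+\min\Big\{\Big(\frac n{c\varepsilon^2}\Big)^{1/3},\frac1\varepsilon\sqrt{\frac Dc}\Big\}+\frac1\varepsilon\Big\}\Big).$$

*Proof.* Error $n$ is trivial, so assume $\varepsilon\ge1/n$. Run Algorithm 1 with $b=1$, where all values $v_{\ell,j}(a)$ are independent public random signs.

Divide the $N$ sketches into $\lceil\log_2n\rceil$ stages. Each stage has $L=O(\Lambda)$ batches of $k$ sketches. Since $\log Q=O(\Lambda)$, we can take $k=\Theta(\min\{n,c/\Lambda^3\})$. By Lemma 4.5 the protocol is private, and the total noise variance in one sketch is at most $Gk\sigma^2$, where $\sigma=\Theta(\Lambda^2/\varepsilon)$. For a large constant $\kappa$, set
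$$\alpha_0=\kappa\Big(\sqrt{n/k}+\min\big\{(n\sigma^2/k)^{1/3},\ \sigma\sqrt{D/k}\big\}+\sigma\Big),\qquad G=\Big\lceil\frac{256}{k}\min\Big\{\frac n{\alpha_0},D\Big\}\Big\rceil .$$
Then $\sigma^2\min\{n/\alpha_0,D\}/k\le\alpha_0^2/\kappa^2$. So for $\kappa$ large enough,
$$16\,(n/k+G\sigma^2)\le\alpha_0^2/8. \tag{5}$$

We analyze the integer cell sums, and account for wrap-around at the end. The analyst keeps an estimate $h'$ in the set $\mathcal H$ of non-negative vectors with sum $n$. It starts from any point of $\mathcal H$.

Consider one sketch of the current stage and drop its index $\ell$. The sketch is independent of $h'$. Let $h_j$ and $Z_j$ be the histogram and the total noise of cell $j$, so that $S_j=\langle v_j,h_j\rangle+Z_j$. Define
$$\tilde h(a)=h'(a)+\sum_jv_j(a)\big(S_j-\langle v_j,h'\rangle/G\big).$$
Then
$$\tilde h(a)-h(a)=\sum_j\sum_{a'\ne a}v_j(a)v_j(a')\Big(h_j(a')-\frac{h'(a')}G\Big)+\sum_jv_j(a)Z_j .$$
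The sign products in this expression are centered and orthonormal. Also, $h_j(a')$ is binomial with parameters $h(a')$ and $1/G$. Hence $\tilde h(a)$ is unbiased, with variance at most
$$\nu=n+\|h-h'\|^2/G+Gk\sigma^2 .$$

The analyst averages $\tilde h(a)$ within each batch and takes the median over the batches. By Chebyshev's inequality, each average is within $2\sqrt{\nu/k}$ of $h(a)$ with probability at least $3/4$. By a Chernoff bound, the medians are this accurate for all items and all stages, except with probability $n^{-2}$. The new estimate is a point of $\mathcal H$ nearest in $\ell_\infty$ to the vector of medians. Its squared $\ell_\infty$ error is at most $16\nu/k$.

Suppose that $\|h-h'\|_\infty\le\alpha$ for some $\alpha\ge\alpha_0$. Since $\|h-h'\|_1\le2n$,
$$\|h-h'\|^2\le\min\{2n\alpha,D\alpha^2\}\le2\alpha^2\min\{n/\alpha_0,D\}\le\alpha^2Gk/128 .$$
Together with (5), this gives $16\nu/k\le\alpha^2/4$. Each stage therefore halves the error bound until it reaches $\alpha_0$. The initial error is at most $n$, so the final error is at most $\alpha_0$.

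A failed median or a wrap-around has probability at most $2n^{-2}$, and the error never exceeds $n$. Hence $\mathbb E\|\hat h-h\|_\infty^2\le\alpha_0^2+2$. ∎

For $\Omega(n)\le t\le n/2$, Theorems 6.2 and 6.3 match up to polylogarithmic factors. They also match for every $t\le n/2$ when $c$ is polylogarithmic, or when the terms involving $\varepsilon$ dominate $\sqrt{n/c}$. We finish with the comparison to the shuffle model.

**Corollary 6.4.** *Let $\delta\le1/(200n)$, and suppose that no client is corrupt. An LTM protocol with error $L/\varepsilon$, where $L\ge1$, needs*
$$c=\Omega\big(\min\{D/L^2,\ \varepsilon n/L^3\}\big)$$
*bits per client. In particular, for $\varepsilon=1$, $\delta=n^{-2}$ and $D=n$, polylogarithmic error needs $\tilde\Omega(n)$ bits in the LTM and only polylogarithmically many bits in the shuffle model.*

*Proof.* Apply Lemmas 4.3 and 6.1 and solve for $c$. If the minimum in Lemma 6.1 is attained by $n$, then $\varepsilon n=O(L)$, and the claim follows from $c\ge1$. The shuffle protocol is Theorem 1.3 of the arXiv version of [GGK+21]. ∎
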